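\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\newP}[1]{\medskip\noindent{\bf #1:}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\osc}{\operatorname{osc}}
\def\Re{\mathbb{R}}
\def\bS{\mathbb{S}}
\def\E{{\sf E}}
\def\sP{{\sf P}}
\def\tE{\tilde{\sf E}}
\def\LL{{\sf L}}
\def\KL{{\sf D}}
\def\ones{{\sf 1}}
\def\bmu{{\bar\mu}}
\def\clG{{\cal G}}
\def\clH{{\cal H}}
\def\clL{{\cal L}}
\def\clO{{\cal O}}
\def\clP{{\cal P}}
\def\clZ{{\cal Z}}
\def\tcov{\tau_{\rm cov}}

\title{\LARGE \bf Sensor-Independent Filter Stability\\ for Scalar Diffusions and Finite Markov Chains}
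\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Poincar\'e constant of a hidden Markov model, defined through the backward map, depends on both the prior and the sensor. This paper asks what the signal alone guarantees when it is observed in white noise through an arbitrary bounded sensor, at an arbitrary signal-to-noise ratio. First, the infimum of the Poincar\'e constant over priors is shown to be exactly the rate at which the filter contracts relative entropy. Second, for a smooth nondegenerate diffusion reflected on a compact interval, the worst contraction factor over all priors and sensors is computed exactly. It is the largest probability, over initial states, that the signal has not yet covered the interval. Third, for a finite Markov chain, a finitely checkable condition is shown to be necessary and sufficient for exponential forgetting uniformly over sensors. The condition holds for generic jump rates on every transition graph that has a single closed class.
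\end{abstract}

\section{Introduction}\label{sec:intro}

The Poincar\'e inequality gives a rate at which a Markov process forgets its initial condition. For a process $X$ with semigroup $\{P_t\}$ and invariant probability measure $\bmu$, the inequality with constant $c$ is equivalent to the variance decay
\begin{equation}\label{eq:PI}
\var^\bmu(P_tf)\le e^{-ct}\var^\bmu(f),\quad f\in L^2(\bmu),\; t\ge0
\end{equation}
(see~\cite[Thm.~4.2.5]{BGL}). Kim, Joshi and Mehta~\cite{KJM} carried this idea over to a hidden Markov model (HMM) with white noise observations; see also~\cite{KM} and, in discrete time,~\cite{Mehta}. Their Poincar\'e constant measures the contraction of a linear \emph{backward map} over a fixed horizon. On a finite state-space, its positivity is equivalent to detectability. Unlike $c$ in~\eqref{eq:PI}, it is not a property of the signal. It depends on the prior and on the observation function, called here the \emph{sensor}.

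The dependence on the sensor matters, because better observations can make the filter forget more slowly. An ergodic signal has a stable filter for each fixed sensor~\cite{BCL,vH09}. However, Delyon and Zeitouni~\cite{DZ} found an ergodic chain with four states whose filter forgets arbitrarily slowly as the noise vanishes. In continuous time, the known rates that do not involve the sensor~\cite{AZ1,BCL,KMM} need mixing conditions which exclude diffusions and chains with sparse transition graphs.

\subsection{Aims and contributions}

The aim is to determine how much forgetting is guaranteed by the signal alone. Three questions are considered:
\begin{enumerate}
\item[\textbf{Q1.}] What does the Poincar\'e constant of an HMM measure once its dependence on the prior is removed?
\item[\textbf{Q2.}] Can this constant be bounded below, over all priors and all sensors, when the signal is a diffusion? What is the best bound?
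\item[\textbf{Q3.}] Which finite Markov chains force the filter to forget at a rate independent of the sensor?
\end{enumerate}

Theorem~\ref{thm:entropy} answers Q1: the infimum over priors is the optimal contraction rate for the relative entropy $\KL$ between two filters. Theorem~\ref{thm:cover} answers Q2. For a smooth nondegenerate diffusion reflected on a compact interval, and every bounded sensor, the filters started from priors $\mu$ and $\nu$ satisfy
\[
\E^\mu\big(\KL(\pi_T^\mu\mid\pi_T^\nu)\big)\le \sup_x\sP^x(\tcov>T)\;\KL(\mu\mid\nu)
\]
where $\tcov$ is the first time by which the signal has visited both endpoints. The constant is optimal for every $T$. No such contraction holds for smooth nondegenerate diffusions on the line or in higher dimension (Rem.~\ref{rem:dim}). Weaker sensor-independent bounds do hold for scalar signals with one endpoint, or with a Poincar\'e inequality (Prop.~\ref{prop:unbounded}).

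Theorem~\ref{thm:finite} answers Q3 with a dichotomy. Either the filter forgets exponentially fast, uniformly over sensors, or there are priors for which no forgetting is uniform over sensors. The second case occurs exactly when some sensor has a pair of \emph{twins} (Defn.~\ref{def:twins}). On any transition graph with a single closed class, generic rates have no twins (Prop.~\ref{prop:generic}). The rate in Theorem~\ref{thm:finite} comes from a compactness argument and is not explicit.

\subsection{Outline}

Sec.~\ref{sec:prelim} sets up the model and recalls the backward map. Sec.~\ref{sec:entropy} relates the Poincar\'e constant to relative entropy and introduces the two tools used afterwards. Scalar signals are treated in Sec.~\ref{sec:scalar} and finite chains in Sec.~\ref{sec:finite}. Sec.~\ref{sec:examples} gives examples. All longer proofs are collected in the Appendix.

\section{Mathematical Preliminaries}\label{sec:prelim}

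\subsection{Hidden Markov model (HMM)}

The signal $X$ is a time-homogeneous Markov process with c\`adl\`ag paths in a Polish space $\bS$, whose semigroup maps $C_b(\bS)$ into itself. A \emph{sensor} is a bounded Borel function $h:\bS\to\Re^m$, with $m$ arbitrary. The observation process is
\[
Z_t=\int_0^th(X_s)\ud s+W_t
\]
where $W$ is a Brownian motion (B.M.) independent of $X$. Reducing the noise is the same as multiplying $h$ by a large constant. A statement about all sensors therefore covers all noise levels.

Write $\sP^x$ for the law of $(X,W)$ when $X_0=x$. For a finite signed measure $\xi$, set $\sP^\xi:=\int\sP^x\,\xi(\mathrm{d}x)$. Define
\[
\clZ_T:=\sigma(Z_t:t\le T),\qquad \clG_T:=\clZ_T\vee\sigma(X_T)
\]
For a prior $\rho\in\clP(\bS)$, the filter is $\pi_T^\rho:=\sP^\rho(X_T\in\cdot\mid\clZ_T)$. The variance of a function $f$ under $\rho$ is $\var^\rho(f)$. The total variation norm is $\|\cdot\|$, so mutually singular probability measures are at distance $2$. The norm of the restriction to a $\sigma$-algebra $\clH$ is $\|\cdot\|_\clH$.

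Under the usual reference measure, with expectation $\tE$, the process $Z$ is a B.M. independent of $X$. Set
\[
D_T(X):=\exp\Big(\int_0^Th(X_t)\cdot\mathrm{d}Z_t-\tfrac12\int_0^T|h(X_t)|^2\ud t\Big)
\]
The unnormalized filter $\sigma_T^\xi(f)$ is the integral of $D_T(X)f(X_T)$ over signal paths with initial measure $\xi$, for fixed $Z$. It is linear in $\xi$. By Girsanov's theorem, the law of $(Z,X_T)$ under $\sP^\xi$ is Wiener measure followed by the kernel $\sigma_T^\xi$.

\subsection{Backward map and Poincar\'e constant}

Fix $\rho$ and $T>0$. The backward map of~\cite{KJM} acts on square-integrable $\clG_T$-measurable random variables $F$ with $\E^\rho(F\mid\clZ_T)=0$. It is given by
\[
(\LL_0F)(x):=\E^\rho(F\mid X_0=x)
\]
and takes values in $L^2(\rho)$. In~\cite{KJM} the Poincar\'e constant is defined through the energy of a backward stochastic differential equation. By the energy identity proved there, an equivalent definition is
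\begin{equation}\label{eq:crho}
e^{-Tc_T^\rho(h)}:=\|\LL_0\|^2
\end{equation}
with the operator norm on the right. The only change is that $c_T^\rho(h)=\infty$ here when $\LL_0=0$.

For $f\in L^2(\rho)$, let
\begin{equation}\label{eq:GM}
G:=\E^\rho(f(X_0)\mid\clG_T),\qquad M:=\E^\rho(f(X_0)\mid\clZ_T)
\end{equation}
The adjoint of $\LL_0$ sends $f$ to $G-M$. Hence $\|\LL_0\|^2$ is the smallest constant for which
\[
R_T^\rho(f):=\E^\rho\big(|G-M|^2\big)\le\|\LL_0\|^2\var^\rho(f),\quad f\in L^2(\rho)
\]
Note that $R_T^\rho(f)=\E^\rho(G^2-M^2)$ and $R_0^\rho(f)=\var^\rho(f)$.

\subsection{Filter stability}

Let $\mu\ll\nu$ be the true prior and the assumed prior. Put $\gamma_0:=\mathrm{d}\mu/\mathrm{d}\nu$, with essential infimum $\underline a$ and essential supremum $\bar a$. Take $\rho=\nu$ and $f=\gamma_0$ in~\eqref{eq:GM}. Bayes' formula gives $(\mathrm{d}\pi_T^\mu/\mathrm{d}\pi_T^\nu)(X_T)=G/M$; see~\cite{COC}. If $\underline a>0$, it follows that
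\begin{equation}\label{eq:chi}
\E^\mu\big(\chi^2(\pi_T^\mu\mid\pi_T^\nu)\big)=\E^\nu\Big(\frac{|G-M|^2}{M}\Big)\le\frac{R_T^\nu(\gamma_0)}{\underline a}
\end{equation}
If $\KL(\mu\mid\nu):=\nu(\gamma_0\log\gamma_0)$ is finite, it also follows that
\begin{equation}\label{eq:kl}
\E^\mu\big(\KL(\pi_T^\mu\mid\pi_T^\nu)\big)=\E^\nu(G\log G)-\E^\nu(M\log M)
\end{equation}

\section{Poincar\'e constant and relative entropy}\label{sec:entropy}

\subsection{Contraction of relative entropy}

The worst contraction of the backward map over all priors is denoted by
\[
\kappa_T(h):=\sup_{\rho\in\clP(\bS)}e^{-Tc_T^\rho(h)}
\]

\begin{theorem}[\textbf{Answer to Q1}]\label{thm:entropy}
For every signal, sensor and $T>0$, the number $\kappa_T(h)$ is the smallest constant $\kappa\ge0$ such that
\[
\E^\mu\big(\KL(\pi_T^\mu\mid\pi_T^\nu)\big)\le\kappa\,\KL(\mu\mid\nu)
\]
for all priors with $\KL(\mu\mid\nu)<\infty$.
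\end{theorem}
\begin{proof}
See Appendix~\ref{ap:entropy}.
\end{proof}

\begin{remark}[Comparison with earlier work]
The inequality with $\kappa=1$ is due to Clark, Ocone and Coumarbatch~\cite{COC}. In contrast to the $\chi^2$ bounds in~\cite{KJM,KM}, no factor $1/\underline a$ appears. Without observations, the equality of the entropy and variance contraction coefficients is classical~\cite{AG,CRS}. The proof applies that argument to the two terms in~\eqref{eq:kl} simultaneously.
\end{remark}

\subsection{Upper bounds through signed priors}

For a finite signed measure $\xi=\xi^+-\xi^-$, define
\[
\Phi_T(\xi):=\tfrac12\big(\|\sP^\xi\|_{\clG_T}-\|\sP^\xi\|_{\clZ_T}\big)
\]
This measures how much $X_T$ adds to the observations in distinguishing $\xi^+$ from $\xi^-$. From Sec.~\ref{sec:prelim},
\begin{equation}\label{eq:Phi}
\Phi_0(\xi)=\min(\|\xi^+\|,\|\xi^-\|),\quad \Phi_T(\xi)=\tE\big(\Phi_0(\sigma_T^\xi)\big)
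\end{equation}
Variance and entropy are both superpositions of $\Phi_T$. The same device underlies the classical bound on divergence contraction by Dobrushin's coefficient~\cite{Cohen}.

\begin{lemma}\label{lem:layer}
Let $T\ge0$, and let $f$ and $\gamma_0$ be bounded. Then
\begin{align}
R_T^\rho(f)&=2\int_{\inf f}^{\sup f}\Phi_T\big((f-u)\rho\big)\ud u\label{eq:layer1}\\
\E^\mu\big(\KL(\pi_T^\mu\mid\pi_T^\nu)\big)&=\int_0^{\bar a}\Phi_T(\mu-u\nu)\,\frac{\mathrm{d}u}{u}\label{eq:layer2}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:tools}.
\end{proof}

\subsection{Lower bounds through the small noise limit}

For a sensor $\ell$, the noise-free observations generate
\[
\clL_T:=\sigma\Big(\int_0^t\ell(X_s)\ud s:t\le T\Big),\qquad\clL_T^+:=\clL_T\vee\sigma(X_T)
\]

\begin{lemma}\label{lem:limit}
Let $h=K\ell$ with $K>0$.
\begin{enumerate}
\item[(a)] For bounded $f$, as $K\to\infty$, the variables in~\eqref{eq:GM} satisfy $G\to\E^\rho(f(X_0)\mid\clL_T^+)$ and $M\to\E^\rho(f(X_0)\mid\clL_T)$ in $L^2(\sP^\rho)$.
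\item[(b)] Let $\alpha\perp\beta$ be priors and let $E\in\clL_T$. Suppose that, after restriction to $E$, one has $\sP^\alpha\ll\sP^\beta$ on $\clL_T$ and $\sP^\alpha\perp\sP^\beta$ on $\clL_T^+$. Then $\sup_K\kappa_T(K\ell)\ge\sP^\alpha(E)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:tools}.
\end{proof}

\section{Sensor-independent stability of scalar signals}\label{sec:scalar}

\subsection{A bound that does not involve the sensor}

Two paths \emph{meet} if they occupy the same state at the same time in $[0,T]$. The next lemma holds on any state-space.

\begin{lemma}\label{lem:switch}
Let $B$ and $B'$ be measurable sets of paths on $[0,T]$. Suppose that two independent copies $X,X'$ of the signal, started from any two states, almost surely meet on the event $\{X\in B,\,X'\in B'\}$. Then for every sensor and every $\xi$,
\[
\Phi_T(\xi)\le\sP^{\xi^+}(X\notin B)+\sP^{\xi^-}(X\notin B')
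\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:switch}.
\end{proof}

The proof exchanges the two paths after they meet, as in Karlin and McGregor~\cite{KMcG}. The sensor drops out because the exchange leaves the product of the two likelihoods unchanged.

\subsection{Main result}

\begin{definition}
The signal is \emph{scalar} if $\bS$ is an interval of $\Re$ and $X$ has continuous paths, or if $\bS$ is an interval of $\mathbb Z$ and $X$ is a birth--death chain. If $\bS$ is compact, $\tcov$ is the first time by which $X$ has visited both endpoints.
\end{definition}

Two independent copies of a scalar signal almost surely cannot reverse their order without meeting. For birth--death chains, this is because they never jump simultaneously.

\begin{theorem}[\textbf{Answer to Q2}]\label{thm:cover}
Let $X$ be a scalar signal with compact $\bS$. Then for every $T>0$,
\begin{equation}\label{eq:cover}
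\sup_h\kappa_T(h)\le\sup_{x\in\bS}\sP^x(\tcov>T)
\end{equation}
Equality holds if $X$ solves
\[
\mathrm{d}X_t=b(X_t)\ud t+s(X_t)\ud B_t
\]
on $[0,1]$ with instantaneous reflection at both endpoints, where $B$ is a B.M., $b\in C^1[0,1]$, $s\in C^2[0,1]$ and $s>0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:cover}.
\end{proof}

For these diffusions, the sensor-independent Poincar\'e constant is therefore
\[
\inf_{\rho,h}c_T^\rho(h)=-\frac1T\log\sup_x\sP^x(\tcov>T)
\]
Theorem~\ref{thm:entropy} turns this into the entropy bound in Sec.~\ref{sec:intro}. By~\eqref{eq:chi}, the same factor, divided by $\underline a$, bounds the contraction of the $\chi^2$-divergence.

\begin{remark}[The line and higher dimensions]\label{rem:dim}
Let $X$ have continuous paths in a subset of $\Re^n$. Fix $y$ and $r>0$ such that, under $\sP^y$, the signal stays within distance $r$ of $y$ until time $T$ with positive probability. Let $\ell$ be the indicator of the shell $\{r<|z-y|<2r\}$, and let $E$ be the event that no time is spent in the shell. Then $E$ is an atom of $\clL_T$, and on $E$ the shell is not crossed. For $|x-y|>2r$, Lemma~\ref{lem:limit}(b) with $\alpha=\delta_x$ and $\beta=\delta_y$ gives
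\[
\sup_h\kappa_T(h)\ge\sP^x\big(|X_t-y|>2r\text{ for all }t\le T\big)
\]
For a smooth nondegenerate diffusion on $\Re$, let $y\to\infty$. For one in dimension $n\ge2$, where points are not hit, let $r\to0$. In both cases $\sup_h\kappa_T(h)=1$ for every $T$.
\end{remark}

For a fixed pair of priors, sensor-independent bounds extend to scalar signals on unbounded state-spaces. Below, ${\sf W}_1$ is the Wasserstein distance of order one and $\iota(x):=x$.

\begin{proposition}\label{prop:unbounded}
Let $X$ be a scalar signal and $h$ any sensor.
\begin{enumerate}
\item[(a)] Suppose $\bS$ has a smallest element, with hitting time $\tau_0$. If $0<\underline a\le\bar a<\infty$, then
\[
\E^\mu\big(\chi^2(\pi_T^\mu\mid\pi_T^\nu)\big)\le\frac{(\bar a-\underline a)^2}{\underline a}\,\sP^\nu(\tau_0>T)
\]
\item[(b)] Suppose~\eqref{eq:PI} holds with $c>0$, $\nu=\bmu$ and $\iota\in L^2(\bmu)$. Suppose $v\in L^2(\bmu)$ satisfies $|\gamma_0(y)-\gamma_0(x)|\le v(y)-v(x)$ for all $x<y$. Then
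\begin{multline*}
\frac1T\int_0^T\E^\mu\big({\sf W}_1(\pi_t^\mu,\pi_t^\nu)\big)\ud t\\
\le2\sqrt{\var^\bmu(v)\var^\bmu(\iota)}\,\Big(\frac1{cT}+\frac1{\sqrt{cT}}\Big)
\end{multline*}
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:unbounded}.
\end{proof}

A function $v$ as in (b) exists if $\gamma_0$ is Lipschitz or has bounded variation.

\begin{remark}[Comparison with earlier work]
Exponential stability for a given sensor is known for diffusions on compact spaces~\cite{AZ2} and for certain noncompact models~\cite{Atar,Stannat}. With observations at discrete times, a mixing transition kernel gives a rate that does not involve the sensor~\cite{AZ2}; see~\cite{CL} for a weaker condition. For a sampled diffusion, those rates tend to zero with the sampling interval. They therefore give no bound for continuous observations.
\end{remark}

\section{Sensor-independent stability of finite chains}\label{sec:finite}

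In this section $\bS=\{1,\ldots,d\}$ with $d\ge2$, and $A$ is the rate matrix. As in~\cite{KJM}, the chain is called \emph{ergodic} if it has exactly one closed communicating class. Write $\nu_{\min}:=\min_x\nu(x)$ and $\osc(f):=\max f-\min f$.

\subsection{Twins}

Fix a sensor $\ell$ and call its values \emph{labels}. The space of observable functions $\clO_\ell$ is the smallest subspace of $\Re^d$ that contains $\ones$ and is invariant under $A$ and under multiplication by the indicator of each level set of $\ell$. By polynomial interpolation, this is the space used in~\cite{KJM,vHobs}.

A \emph{walk} is a sequence $x_0,\ldots,x_n$, $n\ge0$, with $A(x_{k-1},x_k)>0$ for each $k$. Its \emph{word} is the sequence $\ell(x_0),\ldots,\ell(x_n)$ with consecutive repetitions deleted.

\begin{definition}\label{def:twins}
Two priors $\alpha,\beta$ are \emph{twins} for $\ell$ if
\begin{enumerate}
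\item[(T1)] $\alpha(g)=\beta(g)$ for all $g\in\clO_\ell$; and
\item[(T2)] a walk starting in the support of $\alpha$ and a walk starting in the support of $\beta$ never have both the same word and the same final state.
\end{enumerate}
\end{definition}

Twins produce the same noise-free observations in law, yet they cannot arrive at a common state while producing the same observations. Their existence can be decided in finitely many steps. Only the partition of $\bS$ into level sets of $\ell$ matters. For a given partition and given supports, (T2) is a reachability question on $\bS\times\bS$ and (T1) is a linear feasibility problem.

\subsection{Main result}

\begin{theorem}[\textbf{Answer to Q3}]\label{thm:finite}
Let $A$ be a rate matrix on a finite state-space.
\begin{enumerate}
\item[(a)] Suppose no sensor has twins. Then there is $c>0$, depending only on $A$, such that for every sensor $h$, all $T>0$, all $\mu\ll\nu$ and all $f$,
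\begin{align*}
\E^\mu\big(\KL(\pi_T^\mu\mid\pi_T^\nu)\big)&\le3\sqrt{\bar a}\;e^{-cT}\\
R_T^\nu(f)&\le2\osc(f)^2\,e^{-cT}
\end{align*}
In particular, if $\nu$ has full support,
\[
\inf_hc_T^\nu(h)\ge c-\frac1T\log\frac4{\nu_{\min}}
\]
\item[(b)] Suppose a sensor $\ell$ has twins, and $\nu$ has full support. Then there is $\mu\ne\nu$ with full support such that, for $h=K\ell$ and every $T>0$,
\[
\lim_{K\to\infty}\E^\mu\big(\|\pi_T^\mu-\pi_T^\nu\|\big)=\|\mu-\nu\|
\]
Moreover,
\[
\inf_Kc_T^\nu(K\ell)\le\frac1T\log\frac1{2\nu_{\min}}
\]
\item[(c)] Suppose the chain is ergodic and a given sensor $\ell$ has no twins. Then the bounds in (a) hold over the sensors $h=K\ell$, $K\ge0$, with $c>0$ depending only on $A$ and $\ell$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:finite}.
\end{proof}

Parts (b) and (c) identify the ergodic models whose filters forget uniformly over all noise levels. The next result shows that (a) is the typical case. For nonempty $U\subset\bS$, let $A_U$ be the corresponding principal submatrix, and let $-\lambda(U)$ be its largest real eigenvalue.

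\begin{proposition}\label{prop:generic}
If $\lambda(U)\ne\lambda(V)$ for all disjoint nonempty $U,V\subset\bS$, then no sensor has twins. On any fixed transition graph with exactly one closed class, this condition holds for all positive jump rates outside the zero set of a nonzero polynomial.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:generic}.
\end{proof}

\begin{remark}[Comparison with earlier work]\label{rem:rates}
The sensor-independent rates in~\cite{AZ1}, \cite{BCL} and~\cite{KMM} are, respectively,
\begin{gather*}
2\min_{x\ne y}\sqrt{A(x,y)A(y,x)},\qquad\sum_x\bmu(x)\min_{y\ne x}A(x,y),\\
\sum_y\min_{x\ne y}A(x,y)
\end{gather*}
Each is zero unless some state is joined to all the others by single jumps. Prop.~\ref{prop:generic} requires only ergodicity of the graph. For one fixed, possibly noise-free, observation model in discrete time, unique ergodicity of the filter was characterized by Chigansky and van Handel~\cite{CvH}, following Kaijser~\cite{Kaijser}. Theorem~\ref{thm:finite} concerns a rate, and its uniformity over the noncompact family of all white noise sensors.
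\end{remark}

\section{Examples}\label{sec:examples}

\begin{example}[Reflected Brownian motion]
Let $X$ be standard B.M. reflected on $[0,1]$. Let $p_T$ be the probability that it does not reach one endpoint by time $T$ when started at the other. Then $p_T\le\sup_x\sP^x(\tcov>T)\le2p_T$. The classical series for $p_T$ gives $p_T\le\frac4\pi e^{-\pi^2T/8}$, with asymptotic equality. Hence for every sensor,
\[
\E^\mu\big(\KL(\pi_T^\mu\mid\pi_T^\nu)\big)\le\frac8\pi\,e^{-\pi^2T/8}\,\KL(\mu\mid\nu)
\]
and the exponent cannot be improved in a bound of this form. It is one eighth of the constant $c=\pi^2$ in~\eqref{eq:PI}.
\end{example}

\begin{example}[M/M/1 queue]
Let the arrival rate be $r_+$ and the service rate $r_->r_+>0$. Put $\omega:=(\sqrt{r_-}-\sqrt{r_+})^2$ and $\phi(x):=(r_-/r_+)^{x/2}$. The generator maps $\phi$ to $-\omega\phi$ on $\{x\ge1\}$, so $\sP^\nu(\tau_0>T)\le\nu(\phi)e^{-\omega T}$. Suppose $\nu(\phi)<\infty$ and $0<\underline a\le\bar a<\infty$. By Prop.~\ref{prop:unbounded}(a), the mean $\chi^2$-divergence decays at rate at least $\omega$ for every sensor. This rate is the spectral gap of the queue.
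\end{example}

\begin{example}[Cycle of four states]
Let the only jumps be $1\to2\to3\to4\to1$, with rate $r_x>0$ out of $x$. All three rates in Rem.~\ref{rem:rates} vanish. Twins exist for some sensor if and only if
\[
r_1=r_3\quad\text{and}\quad r_2=r_4
\]
Under this condition, $\delta_1$ and $\delta_3$ are twins for the parity sensor. Conversely, suppose twins exist. The sets $U,V$ in Appendix~\ref{ap:generic} have no edge between them, so they are opposite singletons. The label changes at each of the first two jumps from either one, and equating the laws of the first two holding times gives the condition. The counterexample in~\cite{DZ} has equal rates. Whenever $r_1\ne r_3$ or $r_2\ne r_4$, Theorem~\ref{thm:finite}(a) gives one exponential rate for all sensors.
\end{example}

\appendix

\subsection{Proof of Theorem~\ref{thm:entropy}}\label{ap:entropy}

For $0<t<1$, set
\[
\rho_t:=(1-t)\nu+t\mu,\qquad f_t:=\frac{\gamma_0-1}{1+t(\gamma_0-1)}
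\]
Then $f_t$ is bounded and $\rho_t(f_t)=0$. Let $\clH$ be a $\sigma$-algebra and $Y:=\E^\nu(\gamma_0(X_0)\mid\clH)$. The density of $\sP^{\rho_t}$ with respect to $\sP^\nu$ on $\clH$ is $1+t(Y-1)$, and Bayes' formula gives
\[
\E^{\rho_t}(f_t(X_0)\mid\clH)=\frac{Y-1}{1+t(Y-1)}
\]
By Taylor's formula, for $y\ge0$,
\[
y\log y-y+1=\int_0^1\frac{(1-t)(y-1)^2}{1+t(y-1)}\ud t
\]
Therefore
\[
\E^\nu(Y\log Y)=\int_0^1(1-t)\,\E^{\rho_t}\big(|\E^{\rho_t}(f_t(X_0)\mid\clH)|^2\big)\ud t
\]
Both sides are at most $\KL(\mu\mid\nu)<\infty$. Subtract the identity for $\clH=\clZ_T$ from the one for $\clH=\clG_T$. By~\eqref{eq:kl},
\begin{align*}
\E^\mu\big(\KL(\pi_T^\mu\mid\pi_T^\nu)\big)&=\int_0^1(1-t)R_T^{\rho_t}(f_t)\ud t\\
&\le\kappa_T(h)\int_0^1(1-t)\rho_t(f_t^2)\ud t
\end{align*}
The last integral equals $\KL(\mu\mid\nu)$, by the identity for $\clH=\sigma(X_0)$.

Conversely, suppose the inequality holds with a constant $\kappa$. Let $f$ be bounded with $\rho(f)=0$, and take $\nu=\rho$ and $\mu=(1+\epsilon f)\rho$. As $\epsilon\to0$, the expression~\eqref{eq:kl} is $\frac12\epsilon^2R_T^\rho(f)+O(\epsilon^3)$, while $\KL(\mu\mid\nu)=\frac12\epsilon^2\rho(f^2)+O(\epsilon^3)$. Thus $R_T^\rho(f)\le\kappa\var^\rho(f)$. Bounded functions are dense in $L^2(\rho)$, so $\kappa_T(h)\le\kappa$.

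\subsection{Proofs of Lemmas~\ref{lem:layer} and~\ref{lem:limit}}\label{ap:tools}

\newP{Proof of Lemma~\ref{lem:layer}}
The density of $\sP^{(f-u)\rho}$ with respect to $\sP^\rho$ is $G-u$ on $\clG_T$ and $M-u$ on $\clZ_T$. Since $G$ and $M$ have the same mean,
\[
\Phi_T\big((f-u)\rho\big)=\E^\rho\big((u-G)^+-(u-M)^+\big)
\]
For $y$ in the range of integration, the functions
\[
2\int_{\inf f}^{\sup f}(u-y)^+\ud u\qquad\text{and}\qquad\int_0^{\bar a}(u-y)^+\,\frac{\mathrm{d}u}{u}
\]
differ from $y^2$ and $y\log y$, respectively, by affine functions of $y$. The affine terms cancel in expectation. This gives~\eqref{eq:layer1} and, with~\eqref{eq:kl}, also~\eqref{eq:layer2}.

\newP{Proof of Lemma~\ref{lem:limit}}
(a) Denote the claimed limits by $G_\infty$ and $M_\infty$. We have $\clG_T\subset\clL_T^+\vee\sigma(W)$, and $W$ is independent of $X$. Hence $G=\E^\rho(G_\infty\mid\clG_T)$.

Bounded continuous functions of $X_T$ and of finitely many integrals $\int_0^t\ell(X_s)\ud s$ are dense in $L^2(\clL_T^+)$. Each such integral is the limit of $Z_t/K$. So the $L^2$ distance from $G_\infty$ to the $\clG_T$-measurable variables tends to zero, which means $G\to G_\infty$. Omitting $X_T$ from this argument gives $M\to M_\infty$.

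(b) Let $\rho=\epsilon\alpha+(1-\epsilon)\beta$, and let $f$ be an indicator function with $\alpha(f)=1$ and $\beta(f)=0$. Singularity on $\clL_T^+$ gives $G_\infty=f(X_0)$ on $E$. By (a),
\begin{align*}
\lim_{K\to\infty}R_T^\rho(f)&\ge\E^\rho\big(|f(X_0)-M_\infty|^2;E\big)\\
&=\E^\rho\big(f(X_0)(1-M_\infty);E\big)\\
&=\epsilon\,\E^\alpha(1-M_\infty;E)
\end{align*}
On $E$ we have $M_\infty=\epsilon r/(\epsilon r+1-\epsilon)$, where $r<\infty$ is the density of $\sP^\alpha$ with respect to $\sP^\beta$ on $\clL_T$, restricted to $E$. Divide by $\var^\rho(f)=\epsilon(1-\epsilon)$ and let $\epsilon\to0$.

\subsection{Proof of Lemma~\ref{lem:switch}}\label{ap:switch}

\newP{The switching identity}
Let $X,X'$ be independent copies of the signal whose initial measures are finite and positive. Let $Z$ be an independent B.M. For a functional $F(X,X')$, write $\langle F\rangle$ for the integral of $F\,D_T(X)D_T(X')$ over $(X,X')$, with $Z$ fixed.

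Let $\zeta:=\inf\{t:X_t=X'_t\}$. By right-continuity, $X_\zeta=X'_\zeta$ when $\zeta<\infty$. The semigroup of the pair preserves $C_b(\bS\times\bS)$, so the pair is strong Markov. Exchanging the two paths after $\zeta$ therefore preserves their joint law. It also preserves $\zeta$ and the two initial states.

The product $D_T(X)D_T(X')$ depends on the paths only through $h(X_t)+h(X'_t)$ and $|h(X_t)|^2+|h(X'_t)|^2$. It is thus almost surely unchanged by the exchange. Consequently, if $\psi(x,x')=-\psi(x',x)$, then almost surely
\begin{equation}\label{eq:swap}
\big\langle\varphi(X_0,X'_0)\,\psi(X_T,X'_T)\,1_{\zeta\le T}\big\rangle=0
\end{equation}
Here $\varphi$ and $\psi$ need only have a product that is integrable under the law of the pair, because the mean of $D_T(X)D_T(X')$ over $Z$ is at most $\exp(T\sup|h|^2)$.

\newP{Proof of the lemma}
Start $X$ from $\xi^+$ and $X'$ from $\xi^-$. Put $p:=\sigma_T^{\xi^+}$ and $q:=\sigma_T^{\xi^-}$. Apply~\eqref{eq:swap} with $\varphi=1$ to a countable determining family of functions $\psi$. It shows that, almost surely, $p\otimes q$ is the sum of a symmetric measure and a positive measure of mass $\langle1_{\zeta>T}\rangle$.

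Let $U$ be a positive Hahn set of $p-q$, with complement $V$. Then
\[
\Delta:=p(U)q(V)-p(V)q(U)\le\langle1_{\zeta>T}\rangle
\]
Put $e_+:=p(U)-q(U)$ and $e_-:=q(V)-p(V)$, so that $\Phi_0(p-q)=\min(e_+,e_-)$. Expanding gives
\[
\Delta=e_+q(V)+e_-q(U)=e_+p(V)+e_-p(U)
\]
Hence $\Delta\ge\Phi_0(p-q)\max(\|p\|,\|q\|)$. By the hypothesis on $B$ and $B'$,
\[
\langle1_{\zeta>T}\rangle\le\langle1_{X\notin B}\rangle+\langle1_{X'\notin B'}\rangle=N\|q\|+N'\|p\|
\]
where $N$ is the integral of $D_T(X)1_{X\notin B}$ over $X$, and $N'$ is the integral of $D_T(X')1_{X'\notin B'}$ over $X'$. Thus $\Phi_0(p-q)\le N+N'$. Take the expectation over $Z$ and use~\eqref{eq:Phi}.

\subsection{Proof of Theorem~\ref{thm:cover}}\label{ap:cover}

\newP{Upper bound}
Denote the right-hand side of~\eqref{eq:cover} by $\eta$. If $X$ visits both endpoints, then $X-X'$ is nonpositive at one time and nonnegative at another, so the two copies meet. Apply Lemma~\ref{lem:switch} with $B=\{\tcov\le T\}$ and with $B'$ the set of all paths. It gives $\Phi_T(\xi)\le\eta\|\xi^+\|$. Since $\Phi_T(-\xi)=\Phi_T(\xi)$, we obtain
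\[
\Phi_T(\xi)\le\eta\,\Phi_0(\xi)
\]
By~\eqref{eq:layer1} at times $T$ and $0$, $R_T^\rho(f)\le\eta\var^\rho(f)$ for bounded $f$. This proves~\eqref{eq:cover}.

\newP{Lower bound}
The change of variable $x\mapsto\int_0^x\mathrm{d}z/s(z)$ changes neither side of~\eqref{eq:cover}. We may therefore assume that $s=1$, that $\bS=[0,\Lambda]$, and that the drift is $C^1$. By Girsanov's theorem, the law of $X$ on $[0,T]$ is then equivalent to that of reflected B.M. with the same initial state.

The set $\{\tcov>T\}$ is open in path space, and $x\mapsto\sP^x$ is weakly continuous. So $x\mapsto\sP^x(\tcov>T)$ is lower semicontinuous, and it suffices to consider $x$ with $x/\Lambda$ irrational. Take $\delta=\Lambda/n$, with $n$ so large that $4\delta<x<\Lambda-4\delta$, and define
\[
J(z):=\lfloor z/\delta\rfloor,\qquad\ell(z):=J(z)\bmod3
\]
Let $\alpha$ be the point mass at $x$. Let $\beta$ give mass $\frac12$ to each of $x-3\delta$ and $x+3\delta$. We make two claims.
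\begin{enumerate}
\item \textbf{Claim 1.} $\sP^\alpha\perp\sP^\beta$ on $\clL_T^+$.
\item \textbf{Claim 2.} Let
\[
\Omega_\delta:=\Big\{\max_{t\le T}X_t<\Lambda-3\delta\Big\}\cup\Big\{\min_{t\le T}X_t>3\delta\Big\}
\]
If $N\in\clL_T$ and $\sP^\beta(N)=0$, then $\sP^\alpha(N\cap\Omega_\delta)=0$.
\end{enumerate}
By the Lebesgue decomposition on $\clL_T$, there is $E\in\clL_T$ with $\sP^\beta(E)=1$ on which $\sP^\alpha\ll\sP^\beta$. Claim 2, with $N=E^c$, gives $\sP^\alpha(E)\ge\sP^x(\Omega_\delta)$. By Claim 1 and Lemma~\ref{lem:limit}(b),
\[
\sup_h\kappa_T(h)\ge\sP^x(\Omega_\delta)
\]
As $n\to\infty$, the events $\Omega_\delta$ increase to $\{\tcov>T\}$. This proves equality, given the claims.

\newP{Proof of Claim 1}
For each fixed $t\in[0,T]$, we have $X_t\notin\delta\mathbb Z$ almost surely under both priors. Then $\ell(X_t)$ is a one-sided derivative at $t$ of $\int_0^\cdot\ell(X_s)\ud s$. So it is $\clL_T$-measurable up to null sets.

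By uniform continuity, for all large $k$ the increments of $J(X_t)$ along the grid $\{jT/k\}$ lie in $\{-1,0,1\}$. Such increments are determined by their residues modulo $3$. Summing them and letting $k\to\infty$ shows that $J(X_T)-J(X_0)$ is $\clL_T$-measurable. Hence $J(X_0)$ is $\clL_T^+$-measurable, up to $\sP^{\alpha+\beta}$-null sets. It distinguishes $\alpha$ from $\beta$.

\newP{Proof of Claim 2}
The claim concerns null sets only, so assume the drift is zero. Let $Y$ be B.M. reflected at $0$ on the half-line, and let $B$ be a free B.M., both started at $x$. For a path $w$, write $\hat w_t:=\max(w_t,2\delta/3)$, $t\le T$. We first show that
\begin{equation}\label{eq:ac}
\sP(\hat Y\in\cdot)\ll\sP\big(\hat B\in\cdot\,,\ \min_{t\le T}B_t>0\big)
\end{equation}

For either process, let $S_0=0$. Let $S'_j$ be the first visit to $\delta/3$ after $S_{j-1}$, and $S_j$ the first visit to $2\delta/3$ after $S'_j$. By the strong Markov property, the path segments on $[S_{j-1},S'_j]$ and the durations $S_j-S'_j$ are mutually independent. The segments have the same laws for $Y$ and $B$.

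For $Y$, each duration has a Lebesgue density. For $B$, restrict its law to the event that $0$ is not visited in $[S'_j,S_j]$. By symmetry, this restricted law is half the law of the exit time of B.M. from $(-\delta/3,\delta/3)$. That law is equivalent to Lebesgue measure on $(0,\infty)$.

Thus the joint law of the first $k$ segments and durations of $Y$ is absolutely continuous with respect to that of $B$, restricted to the event that $0$ is not visited before $S_k$. The event $\{S_k>T\}$ is determined by these data, and on it so is the truncated path. Letting $k\to\infty$ proves~\eqref{eq:ac}.

Both the label path of a nonnegative path $w$ and the event $\{\max w<\Lambda-3\delta\}$ are functions of $\hat w$. On this event, $X$ under $\sP^x$ has the law of $Y$. Next, under $\sP^{x+3\delta}$ restricted to paths in $(3\delta,\Lambda)$, the process $X-3\delta$ has the law of $B$ restricted to paths in $(0,\Lambda-3\delta)$. Translation by $3\delta$ does not change labels. So if $N\in\clL_T$ is $\sP^{x+3\delta}$-null,~\eqref{eq:ac} gives
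\[
\sP^x\big(N,\ \max_{t\le T}X_t<\Lambda-3\delta\big)=0
\]
The mirror image of this argument, with the initial state $x-3\delta$, handles the other part of $\Omega_\delta$.

\subsection{Proof of Proposition~\ref{prop:unbounded}}\label{ap:unbounded}

(a) If both copies visit the smallest state, they meet. Lemma~\ref{lem:switch} with $B=B'=\{\tau_0\le T\}$ gives
\[
\Phi_T\big((\gamma_0-u)\nu\big)\le\E^\nu\big(|\gamma_0(X_0)-u|;\tau_0>T\big)
\]
For $y\in[\underline a,\bar a]$, we have $2\int_{\underline a}^{\bar a}|y-u|\ud u\le(\bar a-\underline a)^2$. Now use~\eqref{eq:layer1} and~\eqref{eq:chi}.

(b) Write $C_t(g,f):=\cov^\bmu(g(X_0),f(X_t)\mid\clZ_t)$. Use the notation of Appendix~\ref{ap:switch} with horizon $t$ and both copies started from $\bmu$. By~\eqref{eq:swap},
\begin{multline*}
2\langle1\rangle\,C_t(g,f)\\
=\big\langle(g(X_0)-g(X'_0))(f(X_t)-f(X'_t))\,1_{\zeta>t}\big\rangle
\end{multline*}
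On $\{\zeta>t\}$, the copies are in the same order at times $0$ and $t$. Hence $|C_t(\gamma_0,f)|\le C_t(v,\iota)$ for every $1$-Lipschitz $f$. By Bayes' formula,
\[
C_t(\gamma_0,f)=\E^\bmu(\gamma_0(X_0)\mid\clZ_t)\,\big(\pi_t^\mu(f)-\pi_t^\bmu(f)\big)
\]
Take the supremum over a countable family of $1$-Lipschitz functions that realizes ${\sf W}_1$. This gives
\[
\E^\mu\big({\sf W}_1(\pi_t^\mu,\pi_t^\bmu)\big)\le\E^\bmu\big(C_t(v,\iota)\big)
\]

Put $\bar v:=v-\bmu(v)$ and $k:=\iota-\bmu(\iota)$, and let $\|\cdot\|_2$ denote the $L^2$ norm under the stationary law. Then
\[
\E^\bmu\big(C_t(v,\iota)\big)=\bmu(\bar v\,P_tk)-\E^\bmu\big(\bar v(X_0)\,\pi_t^\bmu(k)\big)
\]
By~\eqref{eq:PI}, $\|P_tk\|_2\le e^{-ct/2}\|k\|_2$. So the integral of the first term over $[0,T]$ is at most $2\|\bar v\|_2\|k\|_2/c$. For $r\le t$,
\begin{align*}
\E^\bmu\big(\pi_r^\bmu(k)\pi_t^\bmu(k)\big)&=\E^\bmu\big(\pi_r^\bmu(k)\,(P_{t-r}k)(X_r)\big)\\
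&\le e^{-c(t-r)/2}\|k\|_2^2
\end{align*}
Therefore $\|\int_0^T\pi_t^\bmu(k)\ud t\|_2^2\le4T\|k\|_2^2/c$. By Cauchy--Schwarz, the integral of the second term is at most $2\|\bar v\|_2\|k\|_2\sqrt{T/c}$ in absolute value. Divide by $T$.

\subsection{Proof of Theorem~\ref{thm:finite}}\label{ap:finite}

For a finite chain, $\clL_T$ is generated by the label path $L:=\{\ell(X_t):t\le T\}$, up to null sets.

\begin{lemma}\label{lem:twins}
Fix any $T>0$. Then (T1) holds if and only if $\sP^\alpha=\sP^\beta$ on $\clL_T$, and (T2) holds if and only if $\sP^\alpha\perp\sP^\beta$ on $\clL_T^+$.
\end{lemma}
\begin{proof}
Let $\Pi_i$ be multiplication by the indicator of label $i$. The finite-dimensional distributions of $L$ are
\[
\alpha\big(\Pi_{i_0}e^{t_1A}\Pi_{i_1}\cdots e^{t_nA}\Pi_{i_n}\ones\big),\quad t_1+\cdots+t_n\le T
\]
The vectors in parentheses lie in $\clO_\ell$. Their derivatives of all orders at $t_1=\cdots=t_n=0$ span $\clO_\ell$. This proves the first equivalence.

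Next fix a word $i_0,\ldots,i_n$ and a state $z$. Let $A_{ij}$ be the block of $A$ from label $i$ to label $j$, and let $\alpha_i$ be the restriction of $\alpha$ to label $i$. On the event that the signal has this word and $X_T=z$, the times $t_1<\cdots<t_n$ at which the label changes have density
\[
\big(\alpha_{i_0}e^{t_1A_{i_0i_0}}A_{i_0i_1}e^{(t_2-t_1)A_{i_1i_1}}\cdots e^{(T-t_n)A_{i_ni_n}}\big)(z)
\]
For $n=0$ this expression is the probability of the event. It is positive throughout the open simplex if some walk from the support of $\alpha$ has this word and ends at $z$. Otherwise it is identically zero. The second equivalence follows.
\end{proof}

\newP{Step 1. A uniform loss over one time unit}
Define
\[
\theta:=\sup\{\Phi_1(\mu-\nu):\mu,\nu\in\clP(\bS),\ h\text{ a sensor}\}\in[0,1]
\]
We show that $\theta=1$ implies the existence of twins.

Take $h_n,\mu_n,\nu_n$ along which $\Phi_1\to1$. We may assume $h_n:\bS\to\Re^d$, because components of $Z$ orthogonal to the values of $h_n$ are independent noise. Along a subsequence, $\mu_n\to\alpha$ and $\nu_n\to\beta$. Put $\xi:=\alpha-\beta$. The map $\Phi_1$ is $1$-Lipschitz for every sensor. Marking the sensor $h_n$ by a superscript, we therefore have
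\begin{equation}\label{eq:seq}
\|\sP^\xi\|_{\clZ_1^n}\to0,\qquad\|\sP^\xi\|_{\clG_1^n}\to2
\end{equation}

Along a further subsequence, each difference $h_n(x)-h_n(y)$ either converges or tends to infinity in norm. Convergence defines an equivalence relation on $\bS$. Let $\ell$ be a sensor whose level sets are the equivalence classes. Choosing one representative in each class, we can write
\[
h_n(x)=v_n(\ell(x))+g_n(x),\qquad g_n\to g
\]
with $|v_n(i)-v_n(j)|\to\infty$ for distinct labels $i,j$. We check that $\alpha,\beta$ are twins for $\ell$.

\emph{Condition (T1).} This is trivial if $\ell$ is constant. Otherwise let $K_n:=\min_{i\ne j}|v_n(i)-v_n(j)|$ and fix $t<1$. With probability tending to one, $X$ does not jump in $[t,t+1/K_n]$. In that case
\[
K_n(Z^n_{t+1/K_n}-Z^n_t)-v_n(\ell(X_t))
\]
is a bounded term plus a Gaussian vector of order $\sqrt{K_n}$. Choosing the nearest of the points $v_n(i)$ therefore recovers $\ell(X_t)$ with probability tending to one, under both priors. So each cylinder event of $\{\ell(X_t):t<1\}$ is approximated in $\sP^{\alpha+\beta}$-measure by events in $\clZ_1^n$. By~\eqref{eq:seq}, $\sP^\alpha=\sP^\beta$ on $\clL_1$. Lemma~\ref{lem:twins} gives (T1).

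\emph{Condition (T2).} Let $Y^n$ and $Y$ be the observation processes on $[0,1]$ for the sensors $g_n$ and $g$. Then $Z^n$ is a function of $(L,Y^n)$. Under any prior, the relative entropy between the laws of $(X,Y^n)$ and $(X,Y)$ is at most $\frac12\max|g_n-g|^2$. These laws thus converge in total variation, and~\eqref{eq:seq} gives
\[
2\le\lim_n\|\sP^\xi\|_{\sigma(X_1,L,Y^n)}=\|\sP^\xi\|_{\sigma(X_1,L,Y)}
\]
So the laws of $(X_1,L,Y)$ under $\sP^\alpha$ and $\sP^\beta$ are mutually singular. By Girsanov's theorem, each is equivalent to the product of the corresponding law of $(X_1,L)$ with Wiener measure. Hence $\sP^\alpha\perp\sP^\beta$ on $\clL_1^+$. Lemma~\ref{lem:twins} gives (T2).

\newP{Step 2. A functional that contracts}
The two parts of $\sigma_t^\xi$ need not have equal mass, so Step 1 cannot be iterated directly. Define
\[
\Psi(\xi):=\sqrt{\|\xi^+\|\,\|\xi^-\|},\qquad\vartheta:=\sqrt{1-(1-\theta)^2/4}
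\]
We claim that for every sensor and every $\xi$,
\begin{equation}\label{eq:Psi}
\tE\big(\Psi(\sigma_1^\xi)\big)\le\vartheta\,\Psi(\xi)
\end{equation}
If $\xi$ has one sign, both sides vanish. Otherwise, by scaling and a change of sign, assume $\xi=\mu-k\nu$ with priors $\mu\perp\nu$ and $k\ge1$. Then $\Psi(\xi)=\sqrt k$. Put
\[
p:=\sigma_1^\mu,\quad q:=\sigma_1^\nu,\quad u:=\|(p-q)^+\|,\quad w:=\|q\|
\]
Since $(p-kq)^+\le(p-q)^+$ and $(p-kq)^-\le kq$, we have $\Psi(\sigma_1^\xi)\le\sqrt{kuw}$. Moreover,
\begin{align*}
u&=\|p\|-\|p\wedge q\|\\
\Phi_0(p-q)&=\min(\|p\|,\|q\|)-\|p\wedge q\|
\end{align*}
Now $u\wedge w$ is at most $u$, and also at most $\min(\|p\|,\|q\|)$. Adding these two bounds,
\[
2(u\wedge w)\le\|p\|+\Phi_0(p-q)
\]
Since $\tE\|p\|=\tE\|q\|=1$, it follows that $z:=\tE(u\wedge w)\le(1+\theta)/2$ and $\tE(u\vee w)\le2-z$. By Cauchy--Schwarz,
\[
\tE\sqrt{uw}\le\sqrt{z(2-z)}\le\vartheta
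\]
This proves~\eqref{eq:Psi}. The same argument over any other horizon gives~\eqref{eq:Psi} with factor $1$.

\newP{Step 3. Proof of (a)}
Without twins, $\theta<1$ by Step 1, so $\sqrt3/2\le\vartheta<1$. Set $c:=-\log\vartheta$. Under the reference measure, $\sigma_t^\xi$ solves the linear Zakai equation and is a time-homogeneous Markov process. Iterating~\eqref{eq:Psi} and using $\Phi_0\le\Psi$,
\[
\Phi_T(\xi)\le\vartheta^{\lfloor T\rfloor}\Psi(\xi)\le\tfrac2{\sqrt3}\,e^{-cT}\,\Psi(\xi)
\]
Insert $\Psi(\mu-u\nu)\le\sqrt u$ into~\eqref{eq:layer2}. Since $4/\sqrt3<3$, this gives the entropy bound. For $\min f\le u\le\max f$, we have $\Psi((f-u)\nu)\le\frac12\osc(f)$, and~\eqref{eq:layer1} gives the bound on $R_T^\nu(f)$. The bound on $c_T^\nu(h)$ follows from $\osc(f)^2\le2\var^\nu(f)/\nu_{\min}$.

\newP{Step 4. Proof of (b)}
Let $\alpha,\beta$ be twins for $\ell$. Condition (T2), applied to walks of length zero, gives $\alpha\perp\beta$. Put $\epsilon:=\nu_{\min}/2$ and $\mu:=\nu+\epsilon(\alpha-\beta)$. Then $\mu$ has full support and $\|\mu-\nu\|=2\epsilon$.

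Take $h=K\ell$, and use~\eqref{eq:GM} with $\rho=\nu$ and $f=\gamma_0$. By Lemma~\ref{lem:twins}, the observations have the same law under $\mu$ and $\nu$, so $M=1$. By Lemmas~\ref{lem:limit}(a) and~\ref{lem:twins}, as $K\to\infty$,
\[
\E^\mu\big(\|\pi_T^\mu-\pi_T^\nu\|\big)=\E^\nu|G-1|\to\epsilon\,\|\sP^{\alpha-\beta}\|_{\clL_T^+}=2\epsilon
\]
Consequently $\liminf_KR_T^\nu(\gamma_0)\ge4\epsilon^2$. Since $\var^\nu(\gamma_0)\le2\epsilon^2/\nu_{\min}$, we obtain $\sup_K\|\LL_0\|^2\ge2\nu_{\min}$. Now use~\eqref{eq:crho}.

\newP{Step 5. Proof of (c)}
Restrict the supremum defining $\theta$ to the sensors $K\ell$. The partition produced in Step 1 is then either trivial or the partition into level sets of $\ell$. The latter has no twins by assumption. The trivial partition has none because, in an ergodic chain, any two states lead to a common state. Hence $\theta<1$, and Steps 2 and 3 apply unchanged.

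\subsection{Proof of Proposition~\ref{prop:generic}}\label{ap:generic}

Let $\alpha,\beta$ be twins for $\ell$, and let $i$ be a label of positive $\alpha$-measure. By (T1), it also has positive $\beta$-measure. Let $U$ be the set of final states of walks that start in the support of $\alpha$ and have the one-letter word $i$. Define $V$ in the same way for $\beta$. These sets are nonempty, and they are disjoint by (T2). Each is closed under jumps that preserve the label, so no edge joins them.

By Lemma~\ref{lem:twins}, the probability that the label equals $i$ throughout $[0,t]$ is the same under both priors:
\[
\alpha|_U\,e^{tA_U}\ones=\beta|_V\,e^{tA_V}\ones,\quad t\ge0
\]
The vector $\alpha|_U\,e^{A_U}$ is strictly positive on $U$. By Perron--Frobenius theory, the left-hand side has exponential decay rate $\lambda(U)$. Likewise, the right-hand side has rate $\lambda(V)$. Thus twins force $\lambda(U)=\lambda(V)$, which proves the first assertion.

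Now fix a graph with exactly one closed class, and disjoint nonempty sets $U,V$. If $\lambda(U)=\lambda(V)$, the resultant of the characteristic polynomials of $A_U$ and $A_V$ vanishes. This resultant is a polynomial in the jump rates, and it remains to show that it is not identically zero.

At least one of the two sets, say $U$, does not contain the closed class. The chain then leaves $U$ almost surely, so $A_U$ is invertible. Multiply all jump rates from states in $U$ by a large constant. This multiplies the spectrum of $A_U$ by that constant and leaves $A_V$ unchanged. The two spectra become disjoint, so the resultant is nonzero. The product of these resultants over the finitely many pairs $U,V$ is the required polynomial.

\end{document}
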